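# Covert Learning on Dependent Data: DNF under Any Known Santha–Vazirani Source, from the Hardness of Juntas

Claude

*Autonomous unpublished manuscript*

## Abstract

A covert learner uses membership queries, yet reveals no more than random examples would. To our knowledge, existing covert learners for Boolean classes need independent input bits. We remove this restriction for DNF formulas, in the realizable setting. The input distribution may be any source whose next-bit probabilities the learner can compute and are bounded below by a constant. Its dependencies are otherwise arbitrary. We show:

- Assume that circuits of fixed polynomial size cannot learn juntas of every constant size from uniform examples. Then polynomial size DNF is covertly learnable, under every efficiently computable source of this kind, in time $n^{O(t)}$ for any slowly growing $t$. For constant $t$, the time is polynomial and security holds up to any prescribed power of it. The result is verifiable from public examples, with statistical soundness.
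- With no computational assumption, depth-$d$ decision trees are covertly learnable under these sources in time $\mathrm{poly}(n)2^{O(d^2)}$. Here the simulator is non-uniform and may depend on the distinguisher's size and advantage.
- With fully private examples and no computational assumption, DNF is learnable under these sources in polynomial time, with perfect privacy and statistical soundness.

We also give reductions indicating that neither the lower bound on the probabilities nor realizability can simply be dropped.

## 1 Introduction

**A motivating scenario.** An auditor, Carol, wants to recover the rules by which a lender flags applications. She may submit applications and see the decisions, but all traffic passes through an operator, Dan. He knows what real applications look like, and will stop cooperating if hers look different.

Canetti and Karchmer [CK21] introduced Covert Learning for situations like this one. Their algorithms, and later ones, disguise queries as *uniformly random* strings. That does not help Carol. The fields of a real application depend on each other, and Dan would spot a uniform string at once. She could submit samples from a generative model, but then she would have only random examples, from which no efficient way to learn such rules is known. She needs three guarantees together:

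- *Learning:* she obtains an accurate hypothesis, much faster than is known to be possible from random examples.
- *Covertness:* her queries look like independent samples from the model, even to someone who knows both the model and the rules.
- *Verifiability:* false answers cannot make her accept a bad hypothesis.

The obvious attempt is to view the rules, composed with the sampler, as a function of the sampler's coins, and to learn that function. But the sampler may be an arbitrary circuit, so the composition need not belong to any learnable class. We show that Carol can succeed anyway.

### 1.1 Our Contributions

#### 1.1.1 The Setting

A *known source* is a distribution on $\{0,1\}^n$ of one of two kinds.

- In the first, the learner can compute the law of each bit given the preceding bits, as in an autoregressive model.
- In the second, it can compute the law of each bit given all the others, and it has private unlabeled samples. This covers known Ising models with bounded local fields, with no mixing condition.

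In both cases the conditional probabilities must be bounded below by a constant, as in the sources of Santha and Vazirani [SV86]. The concept is an $s$-term DNF. Hypotheses may be randomized and may consult the source.

#### 1.1.2 Overview of Results

The best known algorithms for learning $t$-juntas from random examples take time $n^{\Omega(t)}$; see [MOS04] for the problem. Our assumption is only that the exponent must grow with $t$, even for circuits.

**Theorem 1.1** (Informal version of Theorems 2.9 and 3.1). *Under this junta assumption, polynomial size DNF is covertly learnable to inverse polynomial error, under every efficiently computable known source, in time $n^{O(t)}$ for any $t\to\infty$ with $t\le\log n$. For every $c$, a constant $t$ gives polynomial time $T$ and advantage at most $T^{-c}$ against size $T^c$. The learner is statistically sound even if its verification examples are public.*

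From random examples, the best known time is $n^{O(\log n)}$ even for the uniform distribution [Ver90]. We also obtain time $n^{o(\log n)}$ from $2^{\lambda^\alpha}$-hardness of standard LPN in dimension $\lambda$, for any $\alpha>2/3$.

Since the hardness that we use is hardness of learning, an attack on the learner is itself a learning algorithm. A simulator can use it, and this removes the assumption.

**Theorem 1.2** (Informal version of Theorem 2.13). *Unconditionally, an explicit algorithm exactly learns depth-$d$ decision trees under every known source in time $T=\mathrm{poly}(n)2^{O(d^2)}$. For every $S$, some simulator of size $\mathrm{poly}(S,T)$ fools all size-$S$ distinguishers to within $1/S$, for all trees and all sources of size at most $S$.*

For $d=\sqrt{\log n}$ the time is polynomial, and no polynomial time algorithm from random examples is known.

**Theorem 1.3** (Informal version of Theorem 3.2). *Unconditionally, with fully private examples, $s$-term DNF is learnable under every known source in time $\mathrm{poly}(n,s,1/\epsilon)$, with perfect privacy and statistical soundness.*

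In this model [CK21] learn $O(\log n)$-juntas under the uniform distribution. Even without privacy, Theorem 1.3 extends Jackson's theorem [Jac97] from bounded product distributions to all known sources.

**What we do not prove.** For polynomial size DNF without private examples, we do not get polynomial time and negligible advantage simultaneously. Our learners are also not agnostic; Section 4 gives a reason.

#### 1.1.3 Algorithmic Ideas

**Steering.** We drive the sampler by a uniform seed $z$. A constant fraction of the seed's blocks dictate the corresponding output bit, whatever the history. The other bits are sampled with adjusted probabilities, so that the output has exactly the right law. Let $F(z)$ be the expected label. This function may be very complicated, but each short term of the DNF gives a large subcube on which $F=1$.

**Learning only where $F$ is certain.** From the heavy low-degree Fourier coefficients of $F$, we build a set $G$ of seeds. It contains nearly all of each such subcube, and it almost never produces a negative example. To classify $x$, we sample polynomially many seeds that could have produced $x$, and accept if one lies in $G$. If $x$ satisfies a short term, one of these seeds is likely to dictate the whole term. We never need to approximate $F$.

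**Masking.** We find the coefficients from small groups of seeds with a prescribed noisy sum. Each group is hidden among many unrelated seeds. Detecting it is a sparse parity problem, which is at least as hard as learning juntas.

### 1.2 Real World Applications

Defenses against model extraction often compare a client's queries with benign traffic [Kar23]. An attack that imitates uniform inputs leaves open the hope that dependencies in real traffic protect the model. For rule sets and decision trees, Theorem 1.1 shows, under its assumptions, that dependencies alone do not. This is an asymptotic statement: our exponents grow quickly as the lower bound on the probabilities shrinks.

### 1.3 Related Work

**Covert learning.** The models come from [CK21], which builds on [IKOS19, GRSY21]. That paper states polynomial time agnostic results for the uniform distribution. In the version of June 8, 2021, line 24 of Algorithm 4 multiplies each answer by $\chi_s(r)$, with $s\ne0$ and $r$ fresh and uniform. This sign is unbiased, so we could not verify those results. We neither use them nor recover them in full.

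Holmgren and Jawale [HJ23] use tuples of queries with a prescribed sum, split among non-colluding servers. Lemma 2.6 is a noisy version of their idea, combined with the search of [GL89, KM93]. Parities are extracted undetectably under the uniform distribution in [Dis27], from the planted XOR assumption. Assumption-free covert learning with other oracles, mostly quantum, appears in [ACKM25].

**Masks.** Hidden sparse dependencies go back to [Ale03, ABW10]. Our LPN mask follows [YZ16, CG24], and [CG24] also drives a generative model with pseudorandom bits, for watermarking. Lemma 2.8 adapts the reduction of [FGKP09]. A related win-win argument appears in [PS08], and simulators depending on the distinguisher's resources are studied in [CLP15].

**Learning DNF.** Learning from the heavy spectrum is due to [Jac97, KST09, Fel12]. Our fitting step is the iteration of [TTV09], with a calibration test as in [GHKRW23]. Beyond product distributions, query algorithms are known for shallow decision trees under smooth distributions [AFK13], and for DNF under certain tree-structured Bayesian networks [HK25]. Under arbitrary distributions, queries do not help with DNF if one-way functions exist [AK95]. Invertible samplers are used in [BCKRS22], where the composed function must itself be learnable. Our main new step, in Section 2.4, avoids that requirement.

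## 2 Covert Learning

### 2.1 Preliminaries

Bit vectors are added modulo 2. For $a\in\{0,1\}^N$, let $|a|$ be its weight, $\chi_a(z)=(-1)^{a\cdot z}$, and $\hat F(a)=\mathbb E[F(z)\chi_a(z)]$ for uniform $z$. A bit $e$ has *bias* $\mathbb E(-1)^e$. A *labeling* of $F:\{0,1\}^N\to[0,1]$ returns on input $z$ a value in $[0,1]$ with mean $F(z)$, independently on each call.

Two distributions are *$(S,\xi)$-indistinguishable* if no circuit of size $S$ distinguishes them with advantage greater than $\xi$. Circuits may be randomized. We treat coins of rational bias as exact; using fair bits adds exponentially small error.

Fix an integer $b\ge2$. All hidden constants may depend on $b$.

**Definition 2.1.** *A distribution $\mu$ on $\{0,1\}^n$ is a known source if it has one of the following types.*

- *Next-bit: every probability $\mu(x_i=v\mid x_{<i})$ is at least $2^{-b}$ and is available from an oracle.*
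- *Local: every probability $\mu(x_i=v\mid x_{-i})$ is at least $2^{-b}$ and is available from an oracle. The learner also has private unlabeled samples from $\mu$.*

*The size of the source is the circuit size of its oracle.*

By averaging, a local source also satisfies the next-bit lower bound. A *random example* is $(x,f(x))$ with $x\sim\mu$. The error of $h$ is $\Pr[h(x)\ne f(x)]$, over $x\sim\mu$ and the coins of $h$.

**Definition 2.2 (Junta assumption).** *For every $c$ there is a constant $t_0$ such that, for all large $m$, no circuit of size $m^c$ exactly learns every $t_0$-junta on $m$ variables from uniform examples with probability $2/3$.*

**Definition 2.3 ($\mathsf{LPN}_\alpha$ assumption).** *For all large $\lambda$, up to $2^{\lambda^\alpha}$ LPN samples with a uniform $\lambda$-bit secret and noise rate $1/8$ are $(2^{\lambda^\alpha},2^{-\lambda^\alpha})$-indistinguishable from uniform.*

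### 2.2 Definition of Covert Learning

We use a quantitative form of the definition in [CK21].

**Definition 2.4.** *A learner is $(S,\xi)$-covert for a concept class if one simulator has the following property. For every concept in the class and every known source of size at most $S$, its output is $(S,\xi)$-indistinguishable from the learner's list of queries and answers. The simulator receives only the public parameters, random examples and the source's oracle. The trivial simulator outputs its random examples.*

Distinguishers are non-uniform, so they may know the concept and the source. The queries of our learners are nonadaptive, and their law depends only on the source and the public parameters. They therefore reveal nothing about a preferred hypothesis class.

### 2.3 A Warm-Up: Finding Fourier Coefficients behind a Mask

**Definition 2.5.** *Let $t$ be odd and $0<\beta\le1$. An $(m,t,\beta)$-mask consists of random rows $z_0,\dots,z_m\in\{0,1\}^N$ and a secret set $H\subseteq[m]$ of size $t$, with the following property. The rows indexed by $H$ are independent and uniform. The vector $e=z_0+\sum_{j\in H}z_j$ is independent of them, and has independent bits of bias $\beta$.*

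The *parity mask* has uniform $H$, independent uniform $z_1,\dots,z_m$, and $\beta=2^{-t}$. The *plain mask* has $m=t=\beta=1$, so that $z_0=z_1$. To *distinguish* a mask is to tell its rows, without $H$, from uniform rows.

**Algorithm 1: $\mathsf{Search}(k,\tau,\delta_0)$.** Put $\theta=\tau^{t+1}\beta^k$ and $M=\lceil32(N+2+\ln(1/\delta_0))/\theta^2\rceil$.

1. For each level $i\in[N]$, repeat $M$ times:
   - Draw a fresh mask and a uniform $\Delta\in\{0,1\}^i\times0^{N-i}$.
   - Add $\Delta$ to row $0$, and request labels $y_0,\dots,y_m$ for all rows.
   - Record $\Delta$ and $Y=y_0\prod_{j\in H}y_j$.
2. Start from the empty prefix. At level $i$, extend each kept prefix by one bit in both ways. Keep an extension $u$ if the average of $Y\chi_u(\Delta_{\le i})$ at this level is at least $3\theta/4$.
3. Output the strings kept at level $N$. If some level keeps more than $2/\theta$ strings, stop and output the empty list.

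Call a list *$(k,\tau)$-complete* for $F$ if it contains every $a$ with $|a|\le k$ and $|\hat F(a)|\ge\tau$.

**Lemma 2.6.** *Given a labeling of $F$, $\mathsf{Search}$ outputs a $(k,\tau)$-complete list with probability at least $1-\delta_0$.*

*Proof.* Expand $F$ at the point $\sum_{j\in H}z_j+e+\Delta$ in the Fourier basis. Independence gives
$$\mathbb E[Y\mid\Delta]=\sum_a\pi_a\chi_a(\Delta),\qquad \pi_a=\hat F(a)^{t+1}\beta^{|a|}.$$
As $t+1$ is even, $\pi_a\ge0$. By Parseval's identity, $\sum_a\pi_a\le1$.

At level $i$, the mean of $Y\chi_u(\Delta_{\le i})$ is the total weight $\pi$ of the strings with prefix $u$. By Hoeffding's inequality and a union bound over fewer than $2^{N+1}$ prefixes, all averages are within $\theta/4$ of their means, except with probability $\delta_0$.

In that case kept prefixes have weight at least $\theta/2$, so no level keeps more than $2/\theta$. Each required $a$ has $\pi_a\ge\theta$, so all its prefixes are kept. □

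The next two lemmas give two reasons for a mask to be hard to distinguish.

**Lemma 2.7.** *Assume $\mathsf{LPN}_\alpha$ with $1/2<\alpha<1$, and let $\gamma>(1-\alpha)/(2\alpha-1)$. Let $t=\Theta(\log^\gamma n)$ be odd, $m=n^t$, and $N\le\mathrm{poly}(n)$. There is an $(m,t,(3/4)^{t+1})$-mask, samplable in time $\mathrm{poly}(m)$, whose rows are $(m^c,m^{-c})$-indistinguishable from uniform for every $c$ and all large $n$.*

*Proof.* Put $\lambda=\lfloor(t/4)\log_2m\rfloor$. Choose $H$ and $g_1,\dots,g_m\in\mathbb F_2^\lambda$ uniformly, conditioned on the vectors indexed by $H$ being linearly independent. Let $g_0=\sum_{j\in H}g_j$. Output the rows $z_j=g_jU+e_j$, where $U$ is a uniform $\lambda\times N$ matrix and the $e_j$ are independent noise vectors of rate $1/8$.

The vectors $g_jU$, $j\in H$, are independent, uniform, and independent of the noise. Also $z_0+\sum_Hz_j=e_0+\sum_He_j$. So this is a mask with the stated bias.

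Dropping the conditioning changes the distribution by at most $2^{t-\lambda}$. The map $H\mapsto\sum_Hg_j$ is a universal hash, and $\binom mt\ge m^{t/2}\ge2^{2\lambda}$. By the leftover hash lemma, $(g_0,\dots,g_m)$ is then within $2^{-\lambda/2}$ of uniform.

For uniform $g_j$, each of the $N$ columns is an LPN instance with its own secret. We replace the columns by uniform ones, one at a time. The choice of $\gamma$ gives $\lambda^\alpha=\omega(\log m)$, so the total advantage is $m^{-\omega(1)}$. □

**Lemma 2.8.** *Suppose that a circuit of size $S$ distinguishes the parity mask with advantage $\xi$, and let $N'\le m-t$. Then there is a circuit of size $\mathrm{poly}(S,m,N,2^t,1/\xi)$ with the following property. For every $F:\{0,1\}^{N'}\to[0,1]$, given labeled uniform examples, it outputs a $(t,2^{-t})$-complete list with probability at least $0.9$.*

*Proof.* Put $\beta=2^{-t}$ and $\kappa=\xi/(10N)$. Let $r$ be the least integer with $2^{-r}\le\kappa^2\beta^2/100$, and draw a uniform $A\in\mathbb F_2^{r\times N'}$. Round labels randomly to $\pm1$, preserving their means.

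Fix one of the at most $\beta^{-2}$ required strings $a$. We enumerate guesses for three quantities: $\sigma=Aa$; the weight $|a|$; and a number $v$ with $\beta\le|v|\le1$ and $|v-\hat F(a)|\le\kappa$. There are $O(2^rt/\kappa)$ guesses, and each contributes one string to the list. It suffices to show that the right guess yields $a$.

*Isolating $a$.* Replace an example $(z,y)$ by $(z+A^{\mathsf T}p,\;y(-1)^{\sigma\cdot p})$, for a fresh uniform $p\in\mathbb F_2^r$. The new input is uniform, and the new label has conditional mean
$$\sum_{a':Aa'=\sigma}\hat F(a')\chi_{a'}=\hat F(a)\chi_a+E_a.$$
Each $a'\ne a$ survives with probability $2^{-r}$, so $\mathbb E_A\|E_a\|_2^2\le2^{-r}$. By Markov's inequality and a union bound, with probability $0.99$ every required $a$ has $\|E_a\|_2\le\kappa$.

Now multiply the label by an independent sign of mean $\beta/v$. Its conditional mean is within $2\kappa$ of $\beta\chi_a$ in $L_1$. The example is thus within statistical distance $\kappa$ of a noisy parity example with secret $a$ and bias $\beta$.

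*Reading bit $i$ of $a$.* Take $N$ such examples, and resample coordinate $i$ in each. Append $m-N'$ uniform bits to each, and multiply its label by the parity of the first $t-|a|$ appended bits. Apply one uniform permutation to the $m$ coordinates. Use the examples as columns, with the labels, written as bits, in row $0$.

If $a_i=0$, this matrix is within $N\kappa=\xi/10$ of the parity mask. If $a_i=1$, it is within $\xi/10$ of uniform. Estimate to within $\xi/10$ the distinguisher's acceptance probability on such matrices, on parity masks and on uniform matrices. Whichever of the last two estimates is nearer to the first determines $a_i$. With polynomially many trials, all estimates are accurate with probability $0.99$. □

### 2.4 Covert Learning of DNF

#### 2.4.1 Our Task

The concept $f:\{0,1\}^n\to\{0,1\}$ is a DNF with at most $s$ terms. Given $s,\epsilon,\delta$ and a known source, the learner must reach error at most $\epsilon$ with probability $1-\delta$. Set
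$$N=bn,\qquad\epsilon_0=\epsilon/14,\qquad w=\lceil2^b\ln(s/\epsilon_0)\rceil,\qquad k=bw,$$
$$R=\lceil2^k\ln(1/\epsilon_0)\rceil,\qquad\eta=\epsilon_0/R,\qquad\tau=\eta^2/s.$$
Then $2^k$, $R$ and $1/\tau$ are polynomial in $s/\epsilon$.

#### 2.4.2 The Construction

**Overview.** We define a sampler $\mathsf{Fwd}$ from seeds to inputs, and its reverse $\mathsf{Bwd}$. Querying $f$ at $\mathsf{Fwd}(z)$, with fresh coins each time, gives a labeling of
$$F(z)=\mathbb E\,f(\mathsf{Fwd}(z)).$$
We run $\mathsf{Search}$ on this labeling and turn its list into a hypothesis.

A seed has $n$ blocks of $b$ bits. Reserve the words $c_0=0^b$ and $c_1=0^{b-1}1$. Let $p$ be the law of a bit, with $p(0),p(1)\ge2^{-b}$.

- A *forward step* maps the block $c_v$ to $v$. It maps an unreserved block to $v$ with probability $(p(v)-2^{-b})/(1-2^{1-b})$.
- A *backward step* maps the bit $v$ to $c_v$ with probability $2^{-b}/p(v)$, and otherwise to a uniform unreserved block.

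For a next-bit source, let $p_i$ be the law of bit $i$ given $x_{<i}$. Then $\mathsf{Fwd}(z)$ produces $x_1,\dots,x_n$ in order by forward steps with laws $p_i$. The reverse $\mathsf{Bwd}(x)$ applies the backward steps.

For a local source, $\mathsf{Fwd}$ first takes a fresh sample $u\sim\mu$. It then proceeds in the same way, with $p_i$ the law of bit $i$ given that the other bits are $(x_{<i},u_{>i})$. The reverse $\mathsf{Bwd}(x)$ draws $u_i\sim p_i$ for $i=n,\dots,1$, and then applies the backward steps.

**Algorithm 2: $\mathsf{Fit}(L)$.** Start with $g\equiv0$. Repeat for at most $\lfloor\tau^{-2}\rfloor+1$ rounds:

1. Compute an $(N,\tau)$-complete list $L'$ for $g$, by running $\mathsf{Search}$ locally with the plain mask.
2. Form the *tests* $\chi_a$, for $a\in L\cup L'$, and $\mathbf 1[g\ge1-\eta]$.
3. From fresh labeled uniform seeds, estimate $\mathbb E[(F-g)\phi]$ to within $\tau/2$ for each test $\phi$.
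4. If some estimate exceeds $3\tau/2$ in absolute value, let $\sigma$ be its sign, and replace $g$ by $g+\sigma\tau\phi$ clipped to $[0,1]$. Otherwise stop.

Output the hypothesis $h_g$. On input $x$, it runs $\mathsf{Bwd}(x)$ independently $R$ times, and answers $1$ if some resulting seed $z$ has $g(z)\ge1-\eta$.

The function $g$ is stored as its sequence of updates. This takes $\ell=O(N/\tau^2)$ bits, and $g$ is evaluated in one pass over the sequence.

**Algorithm 3: $\mathsf{CLD}$.**

1. Repeat $\lceil\log_2(2/\delta)\rceil$ times: compute $L=\mathsf{Search}(k,\tau,1/4)$ for $F$, and then a candidate $\mathsf{Fit}(L)$.
2. Obtain $O((\ell+\log(2/\delta))/\epsilon^2)$ random examples, by querying $\mathsf{Fwd}$ of uniform seeds.
3. Attach $R$ independent runs of $\mathsf{Bwd}$ to each example. Output a candidate whose empirical error, using these runs, is at most $3\epsilon/4$. If there is none, reject.

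**Theorem 2.9.** *Let $s$, $1/\epsilon$ and $\log(1/\delta)$ be at most polynomial in $n$. There is a constant $C$ such that the following holds for every odd $t\le\log n$, with $m=n^t$ and either of the masks below. Under every known source, $\mathsf{CLD}$ runs in time $T=n^{Ct}$ and learns $s$-term DNF to error $\epsilon$ with probability $1-\delta$. Moreover, with the trivial simulator:*

1. *Under the junta assumption, for every $c$ there is $t_0$ such that $\mathsf{CLD}$ with the parity mask is $(T^c,T^{-c})$-covert for all large $n$ and all $t\ge t_0$.*
2. *Under $\mathsf{LPN}_\alpha$ with $2/3<\alpha<1$, let $t=\Theta(\log^\gamma n)$, where $(1-\alpha)/(2\alpha-1)<\gamma<1$. Then $\mathsf{CLD}$ with the mask of Lemma 2.7 is $(T^c,T^{-c})$-covert for every $c$ and all large $n$.*

We first record the properties of the sampler, and then treat completeness and privacy. For a term $Q$, let $C_Q$ be the subcube of seeds in which block $i$ equals $c_v$ whenever $Q$ requires $x_i=v$.

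**Lemma 2.10.** *The pair $(z,\mathsf{Fwd}(z))$, for uniform $z$, has the same law as $(\mathsf{Bwd}(x),x)$, for $x\sim\mu$. For every satisfiable term $Q$ on $j$ variables:*

1. *$C_Q$ has codimension $bj$, and $\mathsf{Fwd}(z)$ always satisfies $Q$ when $z\in C_Q$.*
2. *If $x$ satisfies $Q$, then $\Pr[\mathsf{Bwd}(x)\in C_Q]\ge2^{-bj}$.*
3. *$\Pr_\mu[Q]\le(1-2^{-b})^j$.*

*Proof.* Compare a forward step from a uniform block with a backward step from $v\sim p$. Both give the pair $(c_v,v)$ probability $2^{-b}$. Both give $(c,v)$ probability $(p(v)-2^{-b})/(2^b-2)$ for each unreserved $c$. Multiplying over $i$ proves the first claim for next-bit sources.

For local sources we also need
$$\mu(u)\prod_ip_i(x_i)=\mu(x)\prod_ip_i(u_i).$$
This follows by telescoping the identities
$$\mu(x_{<i},u_{\ge i})\,p_i(x_i)=\mu(x_{\le i},u_{>i})\,p_i(u_i).$$

Item 1 holds by construction. For item 2, given $x$ and $u$, the backward steps are independent, and each returns the reserved word with probability at least $2^{-b}$. For item 3, expose the bits in order. Each literal has conditional probability at most $1-2^{-b}$. □

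**Proposition 2.11 (Completeness).** *If $L$ is $(k,\tau)$-complete for $F$, then $\mathsf{Fit}(L)$ outputs a hypothesis of error at most $\epsilon/2$ with probability at least $3/4$. It takes time $\mathrm{poly}(n,s,1/\epsilon,|L|)$, and a number of examples fixed in advance.*

*Proof.* In each round, $O((N+\log(1/\tau))/\tau^2)$ examples suffice to make all estimates accurate, whichever parities are tested. With suitable constants, all estimates and local searches succeed together with probability $3/4$. Assume that they do.

*Termination.* Each update has $\sigma\,\mathbb E[(F-g)\phi]\ge\tau$ and $|\phi|\le1$. It therefore decreases $\mathbb E(F-g)^2$ by at least $2\tau^2-\tau^2$. Clipping can only decrease this quantity further. Its initial value is at most $1$, so the algorithm stops within the allowed rounds.

At that point every test has $|\mathbb E[(F-g)\phi]|\le2\tau$. If $|a|\le k$ and $a\notin L\cup L'$, then both $|\hat F(a)|$ and $|\hat g(a)|$ are below $\tau$. With $G=\{z:g(z)\ge1-\eta\}$, we conclude that
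$$|\hat F(a)-\hat g(a)|\le2\tau\quad\text{for all }|a|\le k,\qquad\qquad\mathbb E[(g-F)\mathbf 1_G]\le2\tau.\tag{1}$$

*The set $G$ nearly contains each subcube.* Call a term of $f$ *short* if it is satisfiable and has at most $w$ variables. For a short $Q$, Lemma 2.10(1) gives $F=1$ on $C_Q$. The indicator of $C_Q$ has degree at most $k$, and the absolute values of its Fourier coefficients sum to $1$. So (1) gives $\mathbb E[(1-g)\mathbf 1_{C_Q}]\le2\tau$. Since $1-g$ is nonnegative everywhere and exceeds $\eta$ outside $G$,
$$\Pr[z\in C_Q\setminus G]\le2\tau/\eta.\tag{2}$$

*The set $G$ rarely produces a negative example.* For $(z,x)$ distributed as in Lemma 2.10,
$$\Pr[z\in G,\ f(x)=0]=\mathbb E[(1-g)\mathbf 1_G]+\mathbb E[(g-F)\mathbf 1_G]\le\eta+2\tau.\tag{3}$$

*The error.* Draw $x\sim\mu$ and the $R$ seeds used by $h_g$. Each seed, paired with $x$, has the law just considered. An error requires one of four events.

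- $f(x)=0$ and some seed lies in $G$. By (3), this has probability at most $R(\eta+2\tau)\le3\epsilon_0$.
- $x$ satisfies a term that is not short. By Lemma 2.10(3), this has probability at most $s(1-2^{-b})^w\le\epsilon_0$.
- $x$ satisfies a short term, but no seed lies in the subcube of the first such term. By Lemma 2.10(2), this has probability at most $(1-2^{-k})^R\le\epsilon_0$.
- Some seed lies in $C_Q\setminus G$ for a short $Q$. By (2), this has probability at most $2Rs\tau/\eta=2\epsilon_0$.

The total is $7\epsilon_0=\epsilon/2$. □

**Proposition 2.12 (Privacy).** *Consider a time-$T$ learner whose queries are $\mathsf{Fwd}$ of the rows requested by runs of $\mathsf{Search}$, and of a fixed number of uniform seeds. Suppose that its concepts have circuits of size $\mathrm{poly}(T)$. If it is not $(S,\xi)$-covert with the trivial simulator, then a circuit of size $\mathrm{poly}(S,T)$ distinguishes its mask with advantage at least $\xi/T$.*

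*Proof.* Fix a concept, source and distinguisher witnessing the failure. Replace the at most $T$ masks, one at a time, by uniform matrices. Adding $\Delta$ to row $0$ preserves uniformity. So in the last hybrid all seeds are independent and uniform, and by Lemma 2.10 the transcript consists of independent random examples.

Some consecutive pair of hybrids is distinguished with advantage at least $\xi/T$. Given a challenge matrix, place it at that position, generate the other seeds, and apply $\mathsf{Fwd}$, the concept and the distinguisher. None of this uses the challenge's secret set. For a local source, the samples $u$ are independent of the challenge, so by averaging they can be hardwired. □

*Proof of Theorem 2.9.* Both masks have $\beta\ge2^{-t}$, so $1/\theta\le\tau^{-t-1}2^{kt}=n^{O(t)}$. This gives the running time.

By Lemma 2.6 and Proposition 2.11, each repetition yields error at most $\epsilon/2$ with probability at least $1/2$. So some repetition does, except with probability $\delta/2$. By Hoeffding's inequality, except with probability $\delta/2$, the empirical errors of all $2^\ell$ possible hypotheses are within $\epsilon/4$ of their errors. The learner then accepts some candidate, and any candidate it accepts has error at most $\epsilon$.

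Item 2 follows from Proposition 2.12 and Lemma 2.7.

For item 1, suppose that covertness fails for some $n$ and $t$. Proposition 2.12 and Lemma 2.8 give a circuit that finds $(t,2^{-t})$-complete lists on $m-t$ variables from uniform examples. The Fourier coefficients of a $\{0,1\}$-valued $t$-junta are multiples of $2^{-t}$, and vanish above degree $t$. Estimating the listed coefficients to within $2^{-t}/3$ and rounding therefore recovers the junta.

The resulting learner has size at most $(m-t)^{c'}$, where $c'$ depends on $c$ and $C$ but not on $t$. Let $t_0$ be the constant that Definition 2.2 provides for $c'$. For $t\ge t_0$ and large $n$, we have a contradiction. □

**Remark.** The lower bound $2^{-b}$ is needed only at variables occurring in the DNF. Whenever it fails for a step, let the forward step ignore its block and draw from $p$, and let the backward step return a uniform block. The proofs above are unchanged. Other coordinates may thus be deterministic, and the learner need not know in advance which ones matter.

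### 2.5 Covert Learning of Decision Trees without Assumptions

For depth $d\ge1$, reset the parameters to $k=2bd$, $\tau=2^{-k}$, $t=k+1$ and $m=N+t$. Put $D=(4k/\tau^2+1)^d$, which is $2^{O(d^2)}$.

**Algorithm 4: $\mathsf{CLT}$.**

1. Compute $L=\mathsf{Search}(k,\tau,\delta/4)$ for $F$, using the parity mask.
2. From labeled uniform seeds, estimate the listed coefficients to within $\tau/4$, with failure probability $\delta/4$. Keep those of degree at most $k$ whose estimates have absolute value at least $3\tau/4$. Reject if more than $4/\tau^2$ remain.
3. Let $V$ be the set of variables whose blocks meet the support of a kept string. By linear algebra, find an $\mathbb F_2$-polynomial in $V$, of degree at most $d$, consistent with $\lceil2^{bd}(D+\ln(4/\delta))\rceil$ fresh random examples. Output it, or reject if there is none.

As before, examples are obtained by querying $\mathsf{Fwd}$ of uniform seeds.

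**Theorem 2.13.** *Under every known source, $\mathsf{CLT}$ exactly learns depth-$d$ decision trees with probability $1-\delta$, in time $T=\mathrm{poly}(n,\log(1/\delta))2^{O(d^2)}$. For every $n,d,\delta$ and $S$, it is $(S,1/S)$-covert with a simulator circuit of size $\mathrm{poly}(S,T)$. No computational assumption is made.*

*Proof. Completeness.* Let variable $i$ be relevant. Choose $x,x'$ that differ only at $i$ and have different labels. Their two paths in the tree read at most $2d$ variables in total, including $i$.

Let $C$ and $C'$ be the subcubes of seeds that dictate the values of $x$ and of $x'$ on these variables. They fix the same set $J$ of at most $k$ seed bits, and they differ only in the last bit $j$ of block $i$. The function $F$ is $0$ on one of them and $1$ on the other. Hence
$$1=\big|\mathbb E[F\mid C]-\mathbb E[F\mid C']\big|\le2\sum_{a:\ j\in\mathrm{supp}(a)\subseteq J}|\hat F(a)|.$$
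The sum has at most $2^{k-1}$ terms, so one of them is at least $\tau$. Thus, if steps 1 and 2 succeed, $V$ contains every relevant variable. By Parseval's identity at most $4/\tau^2$ strings are kept, so there are at most $D$ monomials. The concept is among the polynomials considered.

Next, a nonzero multilinear polynomial $q$ of degree at most $d$ equals $1$ with probability at least $2^{-bd}$ under $\mu$. This is clear if $q$ is constant. Otherwise write $q=x_iq_1+q_0$, where $x_i$ is its last variable. Whenever $q_1=1$, one value of $x_i$ makes $q=1$, and this value has conditional probability at least $2^{-b}$. Induction on the degree proves the claim.

A union bound over at most $2^D$ polynomials now shows that only $f$ is consistent with the examples, except with probability $\delta/4$. The time bound holds because $1/\theta=2^{O(d^2)}$.

*Privacy.* Fix $n,d,\delta$ and $S$. If the trivial simulator works for all trees and all sources of size at most $S$, use it.

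Otherwise, Proposition 2.12 and Lemma 2.8 give a circuit of size $\mathrm{poly}(S,T)$ that finds $(t,2^{-t})$-complete lists for *every* function on $N$ bits. It works for all trees and sources, although it was derived from just one of each.

The simulator maps its examples $(x,f(x))$ to $(\mathsf{Bwd}(x),f(x))$. By Lemma 2.10, these are labeled uniform examples of $F$. It runs the circuit $O(\log 2S)$ times and takes the union of the lists. It then performs steps 2 and 3 with confidence parameter $1/(2S)$. This recovers $f$ exactly, except with probability $1/S$.

Finally, it runs the real learner against its own copy of $f$ and outputs the transcript. For a local source, its examples supply the unlabeled samples. The output is within statistical distance $1/S$ of the real transcript. □

We do not know which of the two simulators is the right one. The learner is the same in both cases.

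## 3 Covert Verifiable Learning

The intermediary may now alter the answers, and the learner receives a set $\mathcal S$ of correct random examples. The concept is still promised to lie in the class.

*Statistical soundness* means that for every intermediary, however powerful, the probability of accepting a hypothesis of error greater than $\epsilon$ is at most $\delta$. This is the joint probability used in [GRSY21]; the definition in [CK21] instead conditions on acceptance. As in [CK21], the intermediary does not see the learner's output.

### 3.1 Verifiability with Public Examples

Modify $\mathsf{CLD}$ to use $\mathcal S$ in its final test. Modify $\mathsf{CLT}$ to reject unless its output is consistent with $\mathcal S$.

**Theorem 3.1.** *With $|\mathcal S|\le\mathrm{poly}(T)$, both modified learners are statistically sound, even if the intermediary knows $\mathcal S$ in advance. They retain the completeness and privacy guarantees of Theorems 2.9 and 2.13, under the same hypotheses, with $\mathcal S$ given to the distinguisher.*

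*Proof.* Whatever answers it receives, $\mathsf{CLD}$ tests hypotheses from a fixed family of size $2^\ell$. Except with probability $\delta/2$, the test estimates all their errors to within $\epsilon/4$. This event depends only on $\mathcal S$ and the attached runs of $\mathsf{Bwd}$. When it occurs, no bad hypothesis is accepted, however the candidates were chosen.

Similarly, $\mathsf{CLT}$ outputs one of at most $(n+2)^{dD}$ polynomials. Each incorrect one has error at least $2^{-bd}$. So $\lceil2^{bd}(dD\ln(n+2)+\ln(1/\delta))\rceil$ examples exclude them all, except with probability $\delta$.

Completeness is unchanged. The queries are nonadaptive and independent of $\mathcal S$, so by averaging $\mathcal S$ can be hardwired into a distinguisher. The intermediary's computation counts toward that distinguisher's size. □

### 3.2 Perfect Privacy in Polynomial Time with Fully Private Examples

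**Theorem 3.2.** *Suppose that $\mathcal S$ is never revealed. Under every known source, $s$-term DNF is learnable to error $\epsilon$ with probability $1-\delta$, with statistical soundness, in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$. The queries and their true answers are distributed exactly as independent random examples. No computational assumption is made.*

*Proof.* Run $\mathsf{CLD}$ with the plain mask, implemented as follows. Take an unused example $(x,y_1)$ from $\mathcal S$ and set $z_1=\mathsf{Bwd}(x)$. Query only $\mathsf{Fwd}(z_1+\Delta)$, obtaining $y_0$. Take the examples for $\mathsf{Fit}$ and for the final test from further unused parts of $\mathcal S$, applying $\mathsf{Bwd}$ where seeds are needed.

By Lemma 2.10, $(z_1,y_1)$ is a labeled uniform example of $F$. The completeness proof is therefore unchanged. Now $\theta=\tau^2$, so the time is polynomial. Soundness follows as in Theorem 3.1.

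Each $z_1$ is uniform and is used once. So the seeds $z_1+\Delta$ are independent and uniform, and Lemma 2.10 gives the claim about the transcript. □

The learner can obtain its private examples by querying a second server. DNF is thus also locally covertly learnable, in the sense of [HJ23], from two non-colluding servers under every known source. Sending both sets of queries to one oracle gives the extension of Jackson's theorem stated in the introduction.

## 4 Can the Restrictions Be Removed?

Dropping either the lower bound on the probabilities or realizability would give algorithms for problems believed hard from random examples. The argument is in the spirit of [AK95].

**Proposition 4.1.** *Let $\mathcal A$ have membership queries, random examples and a next-bit oracle for a distribution on $2n$ bits. Suppose that $\mathcal A$ and its hypothesis run in time $T$.*

1. *Suppose that for every distribution and every $k$-junta, $\mathcal A$ has expected error at most $\epsilon$, and queries outside the support with probability at most $\xi$. Then $k$-juntas on $n$ bits can be predicted from uniform examples, in time $\mathrm{poly}(n,T)$, with error at most $\epsilon+\xi+T2^{-n}$.*
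2. *Suppose that for every next-bit source with $b=2$ and every Boolean concept, the expected error of $\mathcal A$ exceeds that of the best parity on $k$ variables by at most $\epsilon$. Then the labels of a $k$-sparse parity with noise rate $1/4$ can be predicted from uniform examples, in time $\mathrm{poly}(n,T)$, with error at most $1/2-2^{-k-2}+\epsilon+T2^{-n}$.*

The support condition in item 1 is necessary for queries to look like samples to a monitor that can evaluate the distribution.

*Proof.* Associate with every $u\in\{0,1\}^n$ an independent example $(v_u,y_u)$ of the problem to be solved. Fill in this table lazily, as $\mathcal A$ accesses it.

For item 1, let the distribution be $(u,v_u)$ for uniform $u$, and let the concept be the junta applied to the second half. A query in the support is answered by $y_u$. On any other query, give up.

For item 2, let the distribution be $(u,v_u+e)$, where $e$ is fresh noise of rate $1/4$, and let the concept be $y_u$. All next-bit probabilities are at least $1/4$. Averaged over tables, the hidden parity applied to the second half has error $1/2-2^{-k-2}$.

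In both cases every oracle is simulated from the table. To predict on a challenge $v$, choose a uniform $u$. It has not yet been accessed, except with probability $T2^{-n}$. Set $v_u=v$ and evaluate the hypothesis at $(u,v)$ or $(u,v+e)$, respectively. The hypothesis makes no membership queries, so $y_u$ is not needed. Apart from the stated failure events, this is the real experiment on a random table, and the bounds follow. □
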